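\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\bd}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\x}{\bd{x}}
\newcommand{\y}{\bd{y}}
\newcommand{\z}{\bd{z}}
\newcommand{\g}{\bd{g}}
\newcommand{\s}{\bd{s}}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{A Short Convergence Proof for Diffusion Optimistic Gradient\\ in Min-Max Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diffusion stochastic same-sample optimistic gradient (DSS-OG) method of Cai, Alghunaim, and Sayed solves nonconvex Polyak--\L{}ojasiewicz (PL) minimax problems over left-stochastic networks. Their main theorem gives the rate $\mathcal{O}(T^{-1/2})$ with a constant batch size. We give a short, self-contained proof of this theorem, under the same assumptions and for the same step sizes. Let $J$ be the risk and $P=\max_y J$. After the primal variable is rescaled, the descent-ascent direction equals the gradient of $2P-J$ up to a relative error of $1/\sqrt2$. The theorem then follows from one descent inequality and one bound on the disagreement among the agents. The proof uses no quadratic growth property, no imported Danskin-type lemma, and no recursion for the dual gap. The same estimates give the $\mathcal{O}(1/T)$ dual rate, and show that primal and dual stationarity are reached at the same iterate.
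\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{inimax} formulations underlie the training of generative adversarial networks \cite{goodfellow} and of robust classifiers \cite{madry}. When the data are spread over a network of $K$ agents, the problem reads
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^{M_1}}\max_{y\in\mathbb{R}^{M_2}} J(x,y)=\sum_{k=1}^K p_kJ_k(x,y),
\qquad J_k(x,y)\triangleq\E\,Q_k(x,y;\bd\xi_k),
\end{equation}
where the weights $p_k>0$ add up to one. Agent $k$ samples gradients of its own loss $Q_k$ and communicates only with its neighbors. The primal objective and the dual gap are
\begin{equation}
P(x)\triangleq\max_y J(x,y),\qquad d(x,y)\triangleq P(x)-J(x,y)\ge0 .
\end{equation}
No convexity in $x$ is required, and concavity in $y$ is replaced by the PL condition.

\begin{Assumption}[\textbf{PL condition}]\label{aPL}
The maximum that defines $P(x)$ is attained for every $x$. There is $\nu>0$ such that $\|\nabla_yJ(x,y)\|^2\ge2\nu\,d(x,y)$ for all $x,y$.
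\end{Assumption}

Cai, Alghunaim, and Sayed \cite{cai} proposed DSS-OG for this problem. Their main result \cite[Theorem 1]{cai} states that the average of $\E\|\nabla P\|^2$ along the network centroid is $\mathcal{O}(T^{-1/2})$ after $T$ iterations. It requires neither large batches, nor smooth sample losses, nor a doubly stochastic combination matrix. Its proof rests on eight lemmas, which follow the primal objective, the dual gap, the increments, and the network deviation separately. This leads to two questions.
\textbf{Q1:} \emph{Can the theorem be proved in the way one analyzes stochastic gradient descent on a single function?}
\textbf{Q2:} \emph{Does such a proof also deliver the dual guarantees?}
We answer both in the affirmative.

\subsection{Related works}
For a \emph{single} agent and a strongly concave inner problem, the works \cite{lin} and \cite{mahdavinia} obtained $\mathcal{O}(\varepsilon^{-4})$ sample complexity with large batches, for gradient descent-ascent (GDA) and for the optimistic method, respectively. Under the PL condition, analyses usually start from two results: the quadratic growth of PL functions \cite{karimi}, and the Danskin-type lemma of \cite{nouiehed}. The works \cite{yang20,yang22} analyzed alternating GDA through potentials of the form $P+\alpha d$, and \cite{yang22} reached the rate $\mathcal{O}(T^{-1/2})$ without large batches. This is the most economical technique we know and the closest to ours; \emph{our potential is the member $\alpha=1$ of that family}. The work \cite{doan} used coupled Lyapunov functions in continuous time. More recently, \cite{ha} showed that GDA needs a time-scale separation of order $(L_f/\nu)^2$, where $L_f$ is the smoothness constant. The work \cite{rankawat} designed a method that imitates gradient descent on the duality gap of two-sided PL problems.

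In the \emph{distributed} setting, the work \cite{sharma} treated federated GDA under the PL condition. The work \cite{chen} added consensus and estimation errors to a potential of the above type, and \cite{dama} studied accelerated decentralized methods. These results concern other algorithms and do not contain the theorem of \cite{cai}.

The remaining devices that we use are also known. Stochastic descent with a relative bias is analyzed in \cite{ajalloeian}; see also \cite{wai}. Adding the last squared increment to a potential is customary for optimistic methods \cite{malitsky}. The splitting into centroid and disagreement follows \cite{sayed,cai}, and our bound on the disagreement is a small-gain argument in the spirit of \cite{nedic}. The step-size schedule and the telescoping used for the dual rate come from \cite{karimi,cai}.

\begin{table}[t]
\centering
\caption{Ingredients of the proofs of the $\mathcal{O}(T^{-1/2})$ primal rate.}
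\label{table}
\begin{tabular}{lllcl}
\toprule
\textbf{Work}&\textbf{Algorithm}&\textbf{Imported PL theory}&\textbf{Descent inequalities}&\textbf{Dual gap}\\
\midrule
\cite{cai}&DSS-OG&quadratic growth, Danskin&3&own recursion, unrolled\\
\cite{yang22}&alternating GDA, one agent&quadratic growth, Danskin&3&added to the potential\\
\textbf{This work}&DSS-OG&none&1&never estimated separately\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}
\begin{itemize}
\item We reduce the minimax structure to one pointwise inequality, $\|F-\nabla V\|^2\le\frac12\|\nabla V\|^2$. Here $F$ is the rescaled descent-ascent field, and $V$ equals $2P-J$ up to a constant. The inequality involves no iterates, noise, or network, and we derive it directly from the assumptions.
\item We deduce \cite[Theorem 1]{cai} from this inequality and two short estimates in which $x$ and $y$ are no longer distinguished; see Table~\ref{table}.
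\item The proof gives somewhat more. Data heterogeneity enters at order $\mu_y^2$ instead of $\mu_y$, where $\mu_y$ is the dual step size. The agents may start from different points, and no second phase is needed to make both partial gradients small.
\end{itemize}

\noindent\emph{Notations.} Random quantities are set in bold, $\|\cdot\|$ is the Euclidean norm, $\col\{\cdot\}$ stacks vectors, and $\one$ is the all-ones vector in $\mathbb{R}^K$. The subscript $c$ marks a centroid, $u_c\triangleq\sum_kp_ku_k$. A $K\times K$ matrix acts on $\col\{u_k\}_{k=1}^K$ block by block. For random block vectors we use the norm $\|\col\{\bd u_k\}\|_p\triangleq(\sum_kp_k\E\|\bd u_k\|^2)^{1/2}$.

\section{Algorithm Description}
\subsection{Original form}
Let $a_{\ell k}\ge0$ be the weight that agent $k$ gives to agent $\ell$, which is zero unless they are neighbors. For $i\ge0$ and $w\in\{x,y\}$, DSS-OG \cite{cai} draws a sample $\bd\xi^w_{k,i}$ and computes
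\begin{subequations}\label{alg}
\begin{align}
\g_{w,k,i}&=2\nabla_wQ_k(\x_{k,i},\y_{k,i};\bd\xi^w_{k,i})-\nabla_wQ_k(\x_{k,i-1},\y_{k,i-1};\bd\xi^w_{k,i}),\\
\x_{k,i+1}&=\sum_\ell a_{\ell k}(\x_{\ell,i}-\mu_x\g_{x,\ell,i}),\qquad
\y_{k,i+1}=\sum_\ell a_{\ell k}(\y_{\ell,i}+\mu_y\g_{y,\ell,i}).
\end{align}
\end{subequations}
The initial iterates are arbitrary random vectors with finite second moments. They carry the indices $-1,0$ here and $-2,-1$ in \cite{cai}, so iterates $0,\dots,T-1$ of that work are our iterates $1,\dots,T$.

\subsection{Rescaled form}
A change of variable leaves a single step size. Set $\mu\triangleq\mu_y$, $\eta\triangleq\mu_x/\mu_y$, and
\begin{equation}\label{scale}
z\triangleq\col\{x/\sqrt\eta,\ y\},\qquad
F_k(z)\triangleq\col\{\sqrt\eta\,\nabla_xJ_k(x,y),\ -\nabla_yJ_k(x,y)\},\qquad
F\triangleq\sum_kp_kF_k .
\end{equation}
With $\g_{k,i}\triangleq\col\{\sqrt\eta\,\g_{x,k,i},-\g_{y,k,i}\}$, recursion \eqref{alg} becomes
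\begin{equation}\label{rec}
\z_{k,i+1}=\sum_\ell a_{\ell k}(\z_{\ell,i}-\mu\,\g_{\ell,i}),\qquad
\g_{k,i}=2F_k(\z_{k,i})-F_k(\z_{k,i-1})+\s_{k,i},
\end{equation}
where the second equation defines the gradient noise $\s_{k,i}$. We measure the disagreement among the agents and the motion of the centroid by the deterministic numbers
\begin{equation}
D_i\triangleq\|\col\{\z_{k,i}-\z_{c,i}\}\|_p,\qquad r_i\triangleq2D_i+D_{i-1},\qquad
\Delta_i\triangleq\E\|\z_{c,i}-\z_{c,i-1}\|^2 .
\end{equation}

\section{Convergence Analysis}
\subsection{Assumptions}
The assumptions are those of \cite{cai}, with the same numbering. Each holds for all $k$ and for $w\in\{x,y\}$.

\begin{Assumption}\label{aLip}
$\|\nabla_wJ_k(x,y)-\nabla_wJ_k(x',y')\|\le L_f(\|x-x'\|+\|y-y'\|)$ for all $x,x',y,y'$.
\end{Assumption}
\begin{Assumption}\label{aLow}
$P^\star\triangleq\inf_xP(x)$ is finite.
\end{Assumption}
\begin{Assumption}\label{aNoise}
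The samples are independent of one another and of the initial iterates. Let $\mathcal{F}_i$ be generated by all iterates with index at most $i$. Given $\mathcal{F}_i$, each of the two sample gradients in $\g_{w,k,i}$ is an unbiased estimate of $\nabla_wJ_k$ at its own point, with variance at most $\sigma_k^2$.\footnote{In \cite{cai} this condition is displayed for the current point and applied at both points.}
\end{Assumption}
\begin{Assumption}\label{aHet}
$\|\nabla_wJ_k-\nabla_wJ\|\le G$ at every iterate $(\x_{k,i},\y_{k,i})$ of agent $k$.
\end{Assumption}
\begin{Assumption}\label{aNet}
The matrix $A=[a_{\ell k}]$ satisfies $\one^\top A=\one^\top$, and some power of $A$ has positive entries. The weights in \eqref{problem} form its Perron vector, $Ap=p$.
\end{Assumption}

By the Perron--Frobenius theorem \cite[Ch.~8]{horn}, the matrix $B\triangleq A^\top-\one p^\top$ has spectral radius less than one. Let $\gamma_n$ be the operator norm of $B^n$ with respect to $\|\cdot\|_p$, which is the spectral norm of $\operatorname{diag}(p)^{1/2}B^n\operatorname{diag}(p)^{-1/2}$. We use the constants
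\begin{equation}
\Gamma\triangleq\sum_{n\ge0}\gamma_n\in[1,\infty),\qquad
L\triangleq L_f+\frac{L_f^2}{\nu},\qquad
\bar\sigma^2\triangleq\sum_kp_k\sigma_k^2,\qquad
\sigma_c^2\triangleq\sum_kp_k^2\sigma_k^2 .
\end{equation}

\subsection{Main Results}
We regard functions of $(x,y)$ as functions of $z$, and define
\begin{align}
V(z)&\triangleq 2P(x)-J(x,y)-P^\star=P(x)-P^\star+d(x,y)\ge0,\\
W_i&\triangleq\E\,V(\z_{c,i})+L_f\Delta_i,\label{W}\\
S(z)&\triangleq\|\nabla P(x)\|^2+\|\nabla_xJ(x,y)\|^2+\|\nabla_yJ(x,y)\|^2 .
\end{align}
The gradient $\nabla V$ is taken with respect to $z$, while $\nabla P$, $\nabla_x$, and $\nabla_y$ keep their original meaning.

\begin{Theorem}\label{thm1}
Let Assumptions \ref{aPL}--\ref{aNet} hold.

(a) Suppose that the step sizes are positive and satisfy
\begin{equation}\label{steps}
\eta\le\min\Big\{1,\frac{\nu}{8(L+L_f)}\Big\},\qquad \mu\le\frac1{12L_f\Gamma}.
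\end{equation}
Then, for an absolute constant $C$ and every $T\ge1$,
\begin{equation}\label{bound}
\frac1T\sum_{i=0}^{T-1}\E\,S(\z_{c,i})\le\frac C\eta\left[\frac{W_0}{\mu T}+L_f\sigma_c^2\mu+L_f^2\Gamma^2\Big(\frac{r_0^2}{T}+(G+\bar\sigma)^2\mu^2\Big)\right].
\end{equation}

(b) Fix any $c_1,c_2,c_3>0$ and choose
\begin{equation}\label{caisteps}
\mu_y=\min\Big\{c_1,\frac{c_2}{T^{1/2}}\Big\},\qquad
\mu_x=\min\Big\{c_3,\ \mu_y,\ \frac{\nu^2\mu_y}{320L_f^2}\Big\}.
\end{equation}
Then
\begin{equation}\label{rate}
\frac1T\sum_{i=1}^{T}\E\|\nabla P(\x_{c,i})\|^2\le\frac1T\sum_{i=1}^{T}\E\,S(\z_{c,i})
\le\mathcal{O}\Big(\frac1{T^{1/2}}\Big)+\mathcal{O}\Big(\frac1T\Big).
\end{equation}
Hence $\min_{1\le i\le T}\E\|\nabla P(\x_{c,i})\|^2\le\varepsilon^2$ after $\mathcal{O}(\varepsilon^{-4})$ iterations and gradient evaluations per agent.
\end{Theorem}

The proof is in Appendix~\ref{pthm1}. Part (b) is \cite[Theorem 1]{cai}. In the notation of that work, its step sizes are \eqref{caisteps} with
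\[
c_1=\min\Big\{1,\frac1\nu,\frac{2L_f^2}{\nu\beta_1}\Big\},\qquad
c_2=1-\|\mathcal{J}_{\gamma_1}^\top\|^2,\qquad
c_3=\min\Big\{\frac1{2(L+L_f)},\frac1{4L},\frac1{2\sqrt{\tau_1+\beta_1}}\Big\},
\]
all of which are positive and independent of $T$. The condition on $\mu$ in \eqref{steps} holds once $T$ is large enough, as does the corresponding condition in \cite[Lemma 3]{cai}.

We next recover the two companion results of \cite{cai}. The first concerns a phase in which the primal variable is frozen.

\begin{Theorem}\label{thm2}
Let Assumptions \ref{aPL}--\ref{aNet} hold and fix $c_4>0$. From any initial iterates, for example the output of a first phase, run \eqref{alg} with $\mu_x=0$ and with dual step size $\mu_i=\min\{c_4,\frac{2i+1}{\nu(i+1)^2}\}$ at iteration $i$. Then
\begin{equation}
\E\,d(\x_{c,0},\y_{c,T})\le\mathcal{O}\Big(\frac1T\Big)+\mathcal{O}\Big(\frac1{T^2}\Big),
\end{equation}
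with constants that depend on the problem data, on $c_4$, and on the initial iterates.
\end{Theorem}

The proof is in Appendix~\ref{pthm2}. In \cite[Theorem 2]{cai} the step size is written with $T$ in place of $i$. We read it as a schedule, which is what the telescoping in its proof requires. A constant step of that size would not suffice: for $K=1$, $J=-\nu y^2/2$, and no noise, the final iterate tends to $e^{-2}y_0$ as $T\to\infty$.

\begin{Theorem}\label{thm3}
Let Assumptions \ref{aPL}--\ref{aNet} hold. For a horizon $T=\mathcal{O}(\varepsilon^{-4})$ and the step sizes \eqref{caisteps}, there is an index $i\le T$ such that
\begin{equation}
\E\|\nabla_xJ(\x_{c,i},\y_{c,i})\|^2\le\varepsilon^2,\qquad \E\|\nabla_yJ(\x_{c,i},\y_{c,i})\|^2\le\varepsilon^2 .
\end{equation}
\end{Theorem}

This follows from \eqref{rate} by taking the index that minimizes $\E\,S(\z_{c,i})$. It is the conclusion of \cite[Theorem 3]{cai}, without the additional $\mathcal{O}(\varepsilon^{-2})$ dual iterations used there. The analogous fact for single-agent alternating GDA appears in \cite{yang22}.

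\subsection{Comparison with earlier proofs}
The proof is shorter for four reasons.
\begin{itemize}
\item \emph{The distance to the set of maximizers never appears.} The usual bound on $\nabla P-\nabla_xJ$ passes through this distance and therefore needs quadratic growth, which \cite{karimi} derives from a gradient flow. We use instead that $\nabla P-\nabla_xJ$ is the gradient of the nonnegative function $d(\cdot,y)$. Inequalities \eqref{sandwich} and \eqref{self} below replace Lemmas 1 and 2 of \cite{cai}.
\item \emph{There is one descent inequality.} Both \cite{cai} and \cite{yang22} expand $P$, then $J$ along $x$, then $J$ along $y$, and balance the resulting terms against two step sizes. After the rescaling \eqref{scale}, the weight $\alpha=1$ makes the dual blocks of $F$ and $\nabla V$ identical, so the two fields can be compared before any algorithm is considered. This removes Lemmas 6--8 of \cite{cai} and the double sums that they create.
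\item \emph{The optimistic correction costs one term.} The term $L_f\Delta_i$ in \eqref{W} takes the place of Lemmas 4 and 5 of \cite{cai}.
\item \emph{The network recursion is summed before it is squared.} No Jordan coordinates or cross terms are needed. The treatment of the cross term in \cite[Lemma 3]{cai} is also the reason why that bound has order $G^2\mu$, whereas ours has order $G^2\mu^2$.
\end{itemize}

\section{Conclusion}
In suitable coordinates, the centroid of DSS-OG performs stochastic gradient descent on $2P-J$, with a bounded relative bias and with two small perturbations caused by the delay and by the network. This observation gives a short proof of the convergence theorem of \cite{cai}. Lemma~\ref{lem1} does not refer to the algorithm, so it may also shorten the analysis of other two-time-scale methods.

\appendices
\section{Basic Facts}\label{basic}
We use two textbook inequalities. First, if $\nabla f$ is $\lambda$-Lipschitz, then
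\begin{equation}\label{taylor}
\big|f(u')-f(u)-\langle\nabla f(u),u'-u\rangle\big|\le\tfrac\lambda2\|u'-u\|^2 .
\end{equation}
Second, write $|a|\triangleq(\sum_{i=0}^{T-1}a_i^2)^{1/2}$ for a scalar sequence. Delaying a sequence and padding it with zeros does not increase this norm. The triangle inequality therefore gives
\begin{equation}\label{young}
b_i=\sum_{j=0}^{i-1}\gamma_{i-j}a_j\quad\Longrightarrow\quad|b|\le\Gamma|a| .
\end{equation}

For $\eta\le1$, the assumptions take the following form in the variable $z$:
\begin{subequations}\label{facts}
\begin{gather}
\|F_k(z)-F_k(z')\|\le2L_f\|z-z'\|,\qquad \|F_k(\z_{k,i})-F(\z_{k,i})\|\le\sqrt2\,G,\label{fF}\\
\E[\s_{k,i}\mid\mathcal{F}_i]=0,\qquad\E\|\s_{k,i}\|^2\le18\sigma_k^2,\qquad\E\|\s_{c,i}\|^2\le18\sigma_c^2,\label{fs}\\
\z_{c,i+1}=\z_{c,i}-\mu\,\g_{c,i}.\label{fc}
\end{gather}
\end{subequations}
Indeed, each of the two blocks of $F_k$ is $\sqrt2L_f$-Lipschitz, and at $\z_{k,i}$ it lies within $G$ of the same block of $F$. Each block of $\s_{k,i}$ has root mean square at most $2\sigma_k+\sigma_k$. The noises of different agents are independent given $\mathcal{F}_i$, and \eqref{fc} follows from $Ap=p$. The average $F$ is also $2L_f$-Lipschitz. By induction on \eqref{rec}, all iterates have finite second moments.

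\section{Key Lemmas}
The first lemma contains all the minimax structure that Theorem~\ref{thm1} needs.

\begin{Lemma}[\textbf{Reduction to minimization}]\label{lem1}
Let Assumptions \ref{aPL}--\ref{aLow} hold and let $\eta$ satisfy \eqref{steps}. Then $P$ and $V$ are differentiable, and for all $z,z'$,
\begin{align}
V(z')&\le V(z)+\langle\nabla V(z),z'-z\rangle+3L_f\|z'-z\|^2,\label{upper}\\
\|F(z)-\nabla V(z)\|^2&\le\tfrac12\|\nabla V(z)\|^2,\label{relative}\\
\eta\,S(z)&\le5\|\nabla V(z)\|^2.\label{measure}
\end{align}
\end{Lemma}

The proof is in Appendix~\ref{plem1}. By \eqref{upper} and \eqref{relative}, $V$ grows at most quadratically and $\nabla V$ at most linearly. All expectations below are therefore finite.

The other two lemmas use only \eqref{rec}, \eqref{facts}, \eqref{upper}, and Assumption~\ref{aNet}. For use in Theorem~\ref{thm2}, they allow a deterministic step size $\mu_i$ at iteration $i$. We write $\bd v_i\triangleq\nabla V(\z_{c,i})$ and $\bd f_i\triangleq F(\z_{c,i})$.

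\begin{Lemma}[\textbf{Descent}]\label{lem2}
If $\mu_i\le1/(8L_f)$, then
\begin{equation}\label{descent}
W_{i+1}\le\E\,V(\z_{c,i})-\frac{\mu_i}2\E\|\bd v_i\|^2+\frac{3\mu_i}4\E\|\bd f_i-\bd v_i\|^2
+12L_f^2\mu_i(\Delta_i+r_i^2)+72L_f\sigma_c^2\mu_i^2 .
\end{equation}
\end{Lemma}

\begin{Lemma}[\textbf{Disagreement}]\label{lem3}
If $\mu_i\le1/(12L_f\Gamma)$ for all $i$, then for every $T\ge1$,
\begin{equation}\label{network}
\sum_{i=0}^{T-1}r_i^2\le18\Gamma^2\Big(r_0^2+72(G+\bar\sigma)^2\sum_{i=0}^{T-1}\mu_i^2\Big).
\end{equation}
\end{Lemma}

The proofs are in Appendices~\ref{plem2} and~\ref{plem3}.

\section{Proof of Theorem \ref{thm1}}\label{pthm1}
(a) Substituting \eqref{relative} and $12L_f\mu\le1$ into \eqref{descent} gives
\[
W_{i+1}\le W_i-\frac\mu8\E\|\bd v_i\|^2+12L_f^2\mu\,r_i^2+72L_f\sigma_c^2\mu^2 .
\]
We sum over $i$ and use $W_T\ge0$:
\[
\frac1T\sum_{i=0}^{T-1}\E\|\bd v_i\|^2\le\frac{8W_0}{\mu T}+576L_f\sigma_c^2\mu+\frac{96L_f^2}T\sum_{i=0}^{T-1}r_i^2 .
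\]
Now \eqref{measure} and \eqref{network} yield \eqref{bound}.

(b) Let $\kappa\triangleq L_f/\nu$. The choice \eqref{caisteps} gives $\eta\le1$ and $\eta\kappa^2\le1/320$, and hence $\eta\kappa\le1/\sqrt{320}$. Thus
\[
\frac{\eta(L+L_f)}\nu=\eta\kappa^2+2\eta\kappa\le\frac1{320}+\frac2{\sqrt{320}}<\frac18,
\]
so $\eta$ satisfies \eqref{steps}. For all large $T$, we have $\mu=c_2T^{-1/2}\le1/(12L_f\Gamma)$ and $\eta=\min\{1,1/(320\kappa^2)\}$. In particular, $\eta$, $W_0$, and $r_0$ do not depend on $T$. Applying \eqref{bound} to the $T+1$ iterates $0,\dots,T$ gives \eqref{rate}. The finitely many smaller values of $T$ affect only the implied constant. The complexity claim follows because each agent evaluates four partial sample gradients per iteration. \hfill$\square$

\section{Proof of Theorem \ref{thm2}}\label{pthm2}
In place of \eqref{scale}, take $z=\col\{x,y\}$, $F_k=\col\{0,-\nabla_yJ_k\}$, and $\g_{k,i}=\col\{0,-\g_{y,k,i}\}$. Then \eqref{rec} and \eqref{facts} still hold, and $\x_{c,i}=\x_{c,0}$ for all $i\ge0$. In \eqref{W}, take $V(z)=d(\x_{c,0},y)$. This function is $\mathcal{F}_0$-measurable and satisfies \eqref{upper} by \eqref{taylor}, so Lemma~\ref{lem2} applies. Moreover, $\bd v_i=\bd f_i$ and $\|\bd v_i\|^2\ge2\nu V(\z_{c,i})$.

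Choose $i_0$ such that $\mu_i=\frac{2i+1}{\nu(i+1)^2}\le\frac1{12L_f\Gamma+\nu}$ for all $i\ge i_0$. For these indices, $12L_f\mu_i\le1-\nu\mu_i=i^2/(i+1)^2$, and \eqref{descent} gives
\[
W_{i+1}\le\frac{i^2}{(i+1)^2}W_i+12L_f^2\mu_ir_i^2+72L_f\sigma_c^2\mu_i^2 .
\]
Multiplying by $(i+1)^2$ and summing over $i_0\le i<T$, we obtain
\[
T^2W_T\le i_0^2W_{i_0}+\frac{24L_f^2T}\nu\sum_{i\ge i_0}r_i^2+\frac{288L_f\sigma_c^2T}{\nu^2}.
\]
The series converges by Lemma~\ref{lem3} started at time $i_0$, because $\sum_i\mu_i^2<\infty$. Since $\E\,d(\x_{c,0},\y_{c,T})\le W_T$, the claim follows. \hfill$\square$

\section{Proof of Lemma \ref{lem1}}\label{plem1}
Fix $x$ and a maximizer $y^o$ of $J(x,\cdot)$, so that $\nabla_yJ(x,y^o)=0$. By Assumptions \ref{aPL} and \ref{aLip}, for every $u$,
\begin{equation}\label{sandwich}
0\le P(x+u)-J(x+u,y^o)\le\frac1{2\nu}\|\nabla_yJ(x+u,y^o)\|^2\le\frac{L_f^2}{2\nu}\|u\|^2 .
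\end{equation}
Hence $P$ is differentiable at $x$, with $\nabla P(x)=\nabla_xJ(x,y^o)$. Applying \eqref{taylor} to $J(\cdot,y^o)$ gives
\begin{equation}\label{Pupper}
P(x+u)\le P(x)+\langle\nabla P(x),u\rangle+\tfrac L2\|u\|^2 .
\end{equation}
In the variable $z$, the first-order remainder of $2P$ is therefore at most $\eta L\|z'-z\|^2$. That of $-J$ is at most $L_f\|z'-z\|^2$ by \eqref{taylor}, because the gradient of $J$ in $z$ equals $F$ up to the sign of one block. Since $\eta L=\eta L_f+(\eta L_f/\nu)L_f\le2L_f$, this proves \eqref{upper}.

Now fix any $y$ and put $e\triangleq\nabla P(x)-\nabla_xJ(x,y)$. By \eqref{Pupper} and \eqref{taylor},
\begin{equation}\label{self}
0\le d(x+u,y)\le d(x,y)+\langle e,u\rangle+\tfrac{L+L_f}2\|u\|^2 .
\end{equation}
The choice $u=-e/(L+L_f)$, followed by Assumption~\ref{aPL}, yields
\[
\|e\|^2\le2(L+L_f)\,d(x,y)\le\frac{L+L_f}\nu\|\nabla_yJ\|^2 .
\]
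The two fields to be compared are
\[
\nabla V=\col\{\sqrt\eta\,(\nabla P+e),\,-\nabla_yJ\},\qquad F=\col\{\sqrt\eta\,(\nabla P-e),\,-\nabla_yJ\}.
\]
By \eqref{steps}, $\|F-\nabla V\|^2=4\eta\|e\|^2\le\frac12\|\nabla_yJ\|^2\le\frac12\|\nabla V\|^2$, which is \eqref{relative}. It follows that
\[
\eta\big(\|\nabla_xJ\|^2+\|\nabla_yJ\|^2\big)\le\|F\|^2\le3\|\nabla V\|^2,\qquad
\eta\|\nabla P\|^2\le\big\|\tfrac12(F+\nabla V)\big\|^2\le2\|\nabla V\|^2 .
\]
Their sum is \eqref{measure}. \hfill$\square$

\section{Proof of Lemma \ref{lem2}}\label{plem2}
Let $\bd h_i\triangleq\g_{c,i}-\s_{c,i}$. Both $\bd h_i$ and $\bd v_i$ are $\mathcal{F}_i$-measurable. By \eqref{upper}, \eqref{fs}, and \eqref{fc}, and then by $4L_f\mu_i\le\frac12$,
\begin{align}
W_{i+1}&\le\E\,V(\z_{c,i})-\mu_i\E\langle\bd v_i,\bd h_i\rangle+4L_f\mu_i^2\big(\E\|\bd h_i\|^2+18\sigma_c^2\big)\notag\\
&\le\E\,V(\z_{c,i})-\frac{\mu_i}2\E\|\bd v_i\|^2+\frac{\mu_i}2\E\|\bd h_i-\bd v_i\|^2+72L_f\sigma_c^2\mu_i^2 .\label{onestep}
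\end{align}
Put $\bd b_j\triangleq\sum_kp_k[F_k(\z_{k,j})-F_k(\z_{c,j})]$. Jensen's inequality and \eqref{fF} give $\E\|\bd b_j\|^2\le4L_f^2D_j^2$. By \eqref{rec}, we have $\bd h_i-\bd f_i=(\bd f_i-\bd f_{i-1})+2\bd b_i-\bd b_{i-1}$. The triangle inequality in mean square then gives
\[
\E\|\bd h_i-\bd f_i\|^2\le4L_f^2\big(\sqrt{\Delta_i}+r_i\big)^2\le8L_f^2(\Delta_i+r_i^2).
\]
Inserting $\|\bd h_i-\bd v_i\|^2\le3\|\bd h_i-\bd f_i\|^2+\frac32\|\bd f_i-\bd v_i\|^2$ into \eqref{onestep} proves \eqref{descent}. \hfill$\square$

\section{Proof of Lemma \ref{lem3}}\label{plem3}
Let $\bd{\mathcal{E}}_i\triangleq\col\{\z_{k,i}-\z_{c,i}\}$. Subtracting \eqref{fc} from \eqref{rec} gives $\bd{\mathcal{E}}_{i+1}=B\col\{\z_{k,i}-\mu_i\g_{k,i}\}$. Since $B\one=0$, we may subtract any common vector from all blocks. Thus
\begin{equation}\label{dev}
\bd{\mathcal{E}}_{i+1}=B(\bd{\mathcal{E}}_i-\mu_i\,\bd{\mathcal{U}}_i),\qquad
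\bd{\mathcal{U}}_i\triangleq\col\{\g_{k,i}-2\bd f_i+\bd f_{i-1}\}.
\end{equation}
By \eqref{fF}, $\|F_k(\z_{k,j})-\bd f_j\|\le\sqrt2\,G+2L_f\|\z_{k,j}-\z_{c,j}\|$. Together with \eqref{fs}, this shows that $\|\bd{\mathcal{U}}_i\|_p\le H+2L_fr_i$, where $H\triangleq3\sqrt2\,(G+\bar\sigma)$. Unrolling \eqref{dev} gives
\[
D_i\le\gamma_iD_0+\sum_{j=0}^{i-1}\gamma_{i-j}\,\mu_j(H+2L_fr_j).
\]
By \eqref{young} and $2L_f\Gamma\mu_j\le\frac16$, we get $|D|\le\Gamma D_0+\Gamma H|\mu|+\frac16|r|$, where $|\mu|^2=\sum_{i=0}^{T-1}\mu_i^2$. Therefore
\[
|r|\le3|D|+D_{-1}\le\tfrac32\Gamma r_0+3\Gamma H|\mu|+\tfrac12|r| .
\]
Since $|r|$ is finite, $|r|\le3\Gamma(r_0+2H|\mu|)$. Squaring and using $(a+b)^2\le2a^2+2b^2$ gives \eqref{network}. \hfill$\square$

\end{document}
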